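# On Regularization in Distributionally Robust Multistage Convex Optimization: Exactness Thresholds and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual dynamic programming (DDP) can handle a lack of relatively complete recourse by penalizing violations of the state equations with a regularization factor $M$. Existing complexity bounds treat this factor as given. This paper determines how large it must be. We consider $T$-stage distributionally robust convex problems with finitely supported, stagewise independent uncertainty. Stage costs and state diameters are scaled to at most one, and the problem is assumed to stay feasible when its incoming states are displaced by up to $r\in(0,1)$.

Let $\underline c$ be the smallest probability that the ambiguity set allows for an outcome. The least factor that is exact for all such problems is bounded in $T$ if $\underline c>1-r$, linear in $T$ if $\underline c=1-r$, exponential in $T$ if $0<\underline c<1-r$, and infinite if $\underline c=0$ and $T\ge3$. When $\underline c<1-r$, the worst error per stage over all horizons is $M^{-\gamma}$ up to logarithmic factors, and we give $\gamma$ in closed form for every ambiguity set.

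We then construct three-dimensional problems with $r$ of order $1/T$ on which the regularized algorithms of Zhang and Sun, with their scenario-by-scenario oracle and any factor common to all stages, either miss the optimal value by $\Omega(T)$ or make $2^{\Omega(T)}$ oracle calls. In contrast, a penalty-free DDP algorithm finds the optimal value within $\alpha T$ in at most $1+2(T-1)(1+4/(\alpha r))^d$ calls, where $d$ is the state dimension.

**Keywords:** distributionally robust optimization; multistage convex optimization; exact penalization; relatively complete recourse; dual dynamic programming

## 1 Introduction

Distributionally robust multistage convex optimization (DR-MCO) models sequential decisions that are evaluated against the worst distribution in an ambiguity set. Its extreme cases are multistage stochastic (MSCO) and multistage robust (MRCO) convex optimization. Under stagewise independence, these problems are commonly solved by dual dynamic programming (DDP), which approximates each cost-to-go function by cutting planes [11, 5, 12].

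The complexity analysis of DDP began with Lan [9] and Zhang and Sun [17]. For a fixed state dimension and a fixed error per stage, iteration bounds linear in the number of stages $T$ are known for deterministic sampling (see also [4]) and, recently, for random sampling [10]. For DR-MCO, Zhang and Sun [16] gave a sequential algorithm (Seq-DDP) and a nonsequential one (NDDP), the latter using $O(T)$ single stage oracle calls. All these bounds contain the $d$-th power of a Lipschitz constant, and they are linear in $T$ only if that constant does not grow with $T$.

Without relatively complete recourse (RCR), the cost-to-go functions can take the value $+\infty$, and no such constant exists. One remedy is to add feasibility cuts, whose almost sure convergence was proved for risk-averse linear problems in [6]. The other, adopted in [16, 17], is *regularization*: each stage may alter its incoming state at a price of $M$ per unit distance. The factor $M$ then serves as the Lipschitz constant, and it is assumed large enough to preserve the optimal value.

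This leaves open what the complexity bounds say about a problem without RCR. How large must $M$ be, and how does that depend on the horizon and on the ambiguity set? Classical exact penalty theory bounds $M$ by the multipliers of one fixed problem; see [8] for its use in control. Multistage error bounds have been derived under complete recourse conditions [3], and the singular multipliers that arise without RCR are classical [15]. To our knowledge, no earlier work gives the sharp dependence of $M$ on these parameters.

We answer the question for finitely supported problems with bounded costs and states, scaled to one, that have a feasibility margin $r$ (Assumption 1). Write $\beta=1-r$. Let $\underline c$ and $\bar c$ be the smallest lower and the smallest upper probability of an outcome. Our contributions are as follows.

1. We determine the worst-case exact factor up to a constant independent of $T$ (Theorem 1). It has a phase transition at $\underline c=\beta$. If $\underline c=0$, no finite factor is exact in general, even for polyhedral problems. This corrects a claim in the October 2020 version of [16].

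2. For $\underline c<\beta$, we prove that the worst error per stage, over all horizons, is $M^{-\gamma}$ up to logarithmic factors (Theorem 2), where
$$\gamma=\frac{\log\beta}{\log\min\{\beta,\bar c\}}\cdot\frac{\log\underline c}{\log(\underline c/\beta)}.$$
The second factor is read as $1$ if $\underline c=0$. The exponent is sharp for each individual ambiguity set.

3. We show that large factors slow down the algorithms themselves. On a family with $d=3$ and $r=\Theta(1/T)$, Seq-DDP and NDDP, with the oracle of [16, Algorithm 1] and any common factor, are either inaccurate or exponentially slow (Theorem 3).

4. We give a penalty-free algorithm that approximates the optimal value within $\alpha T$. Its oracle complexity is linear in $T$, polynomial in $1/(\alpha r)$ for fixed $d$, and independent of the ambiguity sets (Theorem 4). Under a nonanticipative version of the margin, it also yields an exactly feasible policy (Corollary 1).

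Several ingredients have earlier sources. The margin is a distance to infeasibility in the sense of Renegar [13]. Restoring feasibility by mixing with a Slater point goes back to Robinson [14]. We let the mixing weight vary geometrically along the scenario tree, which is related to contractive sets in control [1]. Our algorithm combines the stage order and packing argument of NDDP [16] with a distance test like that of Lan's explorative DDP [9]. Corollary 1 uses the idea of constraint tightening [2].

Section 2 states the model and develops the repair of infeasible policies. Section 3 analyzes regularization, Section 4 treats the algorithms, and Section 5 concludes.

## 2 Formulations and Policy Repair

In this section, we write the problem in recursive and in extensive form. We then bound the cost of turning a policy that violates the state equations into a feasible one.

### 2.1 Problem Formulations

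Let $T\ge2$. Stage $t$ has a finite outcome set $\mathcal N(t)$, with $\mathcal N(1)=\{1\}$, and a compact convex state space $\mathcal X_t\subset\mathbb R^d$. Each outcome $n\in\mathcal N(t)$ has a closed convex cost $f_n(z,x)$, where $z\in\mathbb R^d$ is the incoming state and $x\in\mathcal X_t$ is the outgoing state. Internal variables are minimized out, and constraints are encoded by the value $+\infty$. Norms are Euclidean.

For $t<T$, the ambiguity set $\mathcal P_t$ is a nonempty closed convex set of probability vectors on $\mathcal N(t+1)$. Define
$$\rho_t(q)=\max_{p\in\mathcal P_t}\sum_n p_nq_n,\qquad \underline c=\min_{t,n}\min_{p\in\mathcal P_t}p_n,\qquad \bar c=\min_{t,n}\max_{p\in\mathcal P_t}p_n .$$
Outcomes that have probability zero under every $p$ are deleted. Thus $\bar c>0$, and $\rho_t(q)=+\infty$ whenever some $q_n=+\infty$.

Starting from $\mathcal Q_T=\mathcal Q_T^{\rm R}=0$, the original and the regularized recursions are, for $n\in\mathcal N(t+1)$ and $M>0$,
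$$Q_n(x)=\min_{x'}\{f_n(x,x')+\mathcal Q_{t+1}(x')\},\qquad \mathcal Q_t(x)=\rho_t\big((Q_n(x))_n\big),\tag{1}$$
$$Q^{\rm R}_n(x)=\min_{z,x'}\{f_n(z,x')+\mathcal Q^{\rm R}_{t+1}(x')+M\|z-x\|\},\qquad \mathcal Q^{\rm R}_t(x)=\rho_t\big((Q^{\rm R}_n(x))_n\big).\tag{2}$$
Given $x_0$, let $v^*$ and $v^{\rm R}(M)$ be the minima of $f_1(x_0,\cdot)+\mathcal Q_1$ and of $f_1(x_0,\cdot)+\mathcal Q_1^{\rm R}$. Clearly $v^{\rm R}(M)\le v^*$. We call $M$ *exact* if equality holds.

Now consider the scenario tree, whose nodes are the histories of outcomes. The root is $1$. A node $m$ has parent $a(m)$ and children $\mathcal C(m)$, and $f_m$ is the cost of its last outcome.

A *policy* $\pi=(z_m,x_m)_m$ satisfies $z_1=x_0$ and $f_m(\pi):=f_m(z_m,x_m)<\infty$ at every node. Its *jumps* are $u_m=z_m-x_{a(m)}$, with $u_1=0$. The policy is *feasible* if all its jumps vanish.

For a real vector $q$ indexed by the nodes, set $R_m(q)=q_m$ at leaves and
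$$R_m(q)=q_m+\rho_t\big((R_l(q))_{l\in\mathcal C(m)}\big)$$
at nodes of stage $t<T$. Write $R=R_1$. Backward induction gives
$$R(q)=\max_P\langle P,q\rangle,\qquad \langle P,q\rangle=\sum_mP_mq_m .\tag{3}$$
Here $P_m$ is the probability of reaching $m$, and the maximum is over all *admissible* $P$, obtained by choosing a transition vector from the ambiguity set at each node. In particular, $R(q)$ is a nondecreasing function of the sums of $q$ along the root-to-leaf paths. By dynamic programming,
$$v^*=\min_{\pi\text{ feasible}}R(f(\pi)),\qquad v^{\rm R}(M)=\min_\pi R\big(f(\pi)+M\|u\|\big),$$
where $\|u\|$ denotes the vector $(\|u_m\|)_m$.

**Assumption 1.** *The finite values of every $f_n$ lie in $[0,1]$, and every $\mathcal X_t$ has diameter at most $1$. There is a margin $r\in(0,1)$ such that every family $(\bar u_m)_{m\ne1}$ with $\|\bar u_m\|\le r$ is the family of jumps of some policy.*

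The first part is a normalization. For costs in $[0,C]$ and diameters at most $D$, replace $r$ by $r/D$ and $M$ by $MD/C$. The second part is a quantitative constraint qualification for the state equations, and the policy in it may depend on the whole family $\bar u$. Neither RCR nor Lipschitz continuity is assumed.

Assumption 1 is in force unless we say otherwise. We put
$$\beta=1-r,\qquad A=\frac{2}{r\beta}\ge 8,\qquad S_J=\sum_{j=0}^{J-1}(\beta/\underline c)^j .$$
If $\underline c=0$, this means $S_0=0$, $S_1=1$, and $S_J=\infty$ for $J\ge2$.

### 2.2 Repairing Policies

Mixing with a policy that uses the margin can absorb jumps. The mixing weight may vary over the tree, but its variation also consumes margin.

**Lemma 1.** *Let $\pi$ be a policy with jumps $u$, and let $\theta_m\in[0,1]$ for every node. There is a policy $\hat\pi$ with $f_m(\hat\pi)\le f_m(\pi)+\theta_m$ and $\|\hat x_m-x_m\|\le\theta_m$ for all $m$, whose jumps satisfy*
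$$\|\hat u_m\|\le\Big[\,|\theta_m-\theta_{a(m)}|+(1-\theta_m)\|u_m\|-r\theta_m\Big]_+ ,\qquad m\neq1.$$

*Proof.* Let $\Pi$ be the set of policies whose jumps have norm at most $r$. It is nonempty and convex. It is compact because $\operatorname{dom}f_n=\{f_n\le1\}$ is closed.

For $\pi'\in\Pi$ with states $x'$ and jumps $u'$, consider the mixture $\hat\pi_m=(1-\theta_m)\pi_m+\theta_m\pi'_m$. It satisfies the bounds on costs and states. Its jump at $m$ is $\psi_m(\pi')+\theta_mu'_m$, where
$$\psi_m(\pi')=(\theta_m-\theta_{a(m)})(x'_{a(m)}-x_{a(m)})+(1-\theta_m)u_m .$$
Let $\bar u_m(\pi')$ be the projection of $-\psi_m(\pi')/\theta_m$ onto the ball of radius $r$, or $0$ if $\theta_m=0$. This is continuous in $\pi'$.

Map $\pi'$ to the set of policies with jumps $\bar u(\pi')$. This correspondence from $\Pi$ to itself has a closed graph and, by Assumption 1, nonempty convex values. Kakutani's theorem gives a fixed point $\pi'$. There $\|\hat u_m\|=[\|\psi_m(\pi')\|-r\theta_m]_+$, and the claim follows from $\|x'_{a(m)}-x_{a(m)}\|\le1$. ∎

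For a node vector $h\ge0$, define $(\mathcal Uh)_m=\max_{l\in\mathcal C(m)}h_l$, with value $0$ at leaves. Define $\mathcal Gh$ by the backward recursion $\mathcal Gh=h+\beta\,\mathcal U\mathcal Gh$. Thus $(\mathcal Gh)_m$ is the largest value of $\sum_j\beta^jh_{m_j}$ over the paths $m=m_0,m_1,\dots$ from $m$ to a leaf.

The next lemma shows that the margin acts as a discount factor: a jump $j$ stages ahead requires a present correction of relative size $\beta^j$.

**Lemma 2.** *Let $\pi$ be a policy and $\omega_m=\min\{1,\|u_m\|/r\}$. Then $v^*\le R(f(\pi)+A\,\mathcal G\omega)$.*

*Proof.* From the leaves to the root, define
$$\sigma_m=\max\Big\{\omega_m,\ \max_{l\in\mathcal C(m)}(\beta\sigma_l+r\omega_l)\Big\}\in[\omega_m,1].$$
Induction gives $\beta\sigma_m+r\omega_m\le(\mathcal G\omega)_m$, since the hypothesis for the children implies $\sigma_m\le\omega_m+(\mathcal U\mathcal G\omega)_m$.

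From the root to the leaves, define $\theta_1=\sigma_1$ and
$$\theta_m=\max\Big\{\sigma_m,\ \frac{\theta_{a(m)}+r\omega_m}{1+r}\Big\}\in[\sigma_m,1].$$
We have $\theta_{a(m)}\ge\beta\sigma_m+r\omega_m\ge\omega_m$. Hence both candidates $\theta$ in the maximum satisfy $\beta\theta+r\omega_m\le\theta_{a(m)}$. Together with $(1+r)\theta_m\ge\theta_{a(m)}+r\omega_m$, this gives
$$|\theta_m-\theta_{a(m)}|\le r(\theta_m-\omega_m).$$
Moreover $(1-\theta_m)\|u_m\|\le r\omega_m$, because $\theta_m=1$ whenever $\|u_m\|>r$. Lemma 1 therefore produces a feasible policy with costs at most $f(\pi)+\theta$.

Finally, $\theta_m\le\sigma_m+\theta_{a(m)}/(1+r)$. Summing along any root-to-leaf path gives
$$\sum\theta_m\le\frac{1+r}{r}\sum\sigma_m\le A\sum(\mathcal G\omega)_m .$$
The claim follows from (3). ∎

We next compare this discounting with the discounting by probabilities.

**Lemma 3.** *Let $q$ and $h\ge0$ be node vectors, and let $J\ge0$ be an integer with $S_J<\infty$. Then*
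$$R(q+\mathcal Gh)\le R(q+S_Jh)+T\beta^J\|h\|_\infty/r .$$
*The last term can be omitted if $J\ge T$.*

*Proof.* The operator $\mathcal U$ is monotone, positively homogeneous and subadditive, and $\mathcal U^T=0$. Hence $\mathcal Gh\le\sum_{j<T}\beta^j\mathcal U^jh$.

Fix an admissible $P$. Since $P_l\ge\underline cP_m$ for $l\in\mathcal C(m)$, we have $\underline c\langle P,\mathcal Uh'\rangle\le\langle P,h'\rangle$ for every $h'\ge0$. The terms with $j<J$ thus contribute at most $S_J\langle P,h\rangle$ to $\langle P,\mathcal Gh\rangle$. The others contribute at most $T\beta^J\|h\|_\infty/r$, because $\sum_mP_m=T$. Add $\langle P,q\rangle$ and maximize over $P$. ∎

## 3 Regularization and Its Exactness

In this section, we first present a family of scalar problems that supplies the lower bounds. We then determine the exact factor and the error of inexact factors.

### 3.1 A Reserve Problem

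**Example 1.** Fix $r\in(0,1)$, an ambiguity set $\mathcal P$ used in all stages, and integers $J,K\ge0$. Let $T=J+K+2$ and $\mathcal X_t=[0,1]$. The state is a reserve that must cover a final liability.

- The first stage has cost $x/2$.
- In each stage $2\le t<T$, one outcome is *locked*. It has cost $x/2$ and the constraint $\beta x\le z$. All other outcomes are *free*. They have no constraint and cost $x/2+\phi_t$.
- For $2\le t\le J+1$, we set $\phi_t=1/2$ and lock an outcome whose smallest probability is $\underline c$.
- For $J+1<t<T$, we set $\phi_t=0$ and lock an outcome whose largest probability is $\bar c$.
- In stage $T$, every outcome has zero cost and the constraint $z\ge\beta$.

Keeping $x_m=1$ accommodates all jumps of norm at most $r$, so Assumption 1 holds. Let $b_t=\beta^{T-t}$. By backward induction, for $t<T$ the function $\mathcal Q_t$ is infinite below $b_t$ and constant on $[b_t,1]$. It is therefore optimal to hold $b_t$ in stage $t$.

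**Proposition 1.** *In Example 1, if $0<y\le\beta$ and $\bar c^KMy\le1/2$, then*
$$v^*-v^{\rm R}(M)\ \ge\ \frac{y\beta^K}{2}\sum_{j=0}^{J}\underline c^{\,j}\beta^{J-j}-\underline c^{\,J}\bar c^KMy.\tag{4}$$

*Proof.* For $t<T$, consider the shortfall $s_t=\beta^{T-1-t}y\le b_t$, and put
$$\Delta_t=\mathcal Q^{\rm R}_t(b_t-s_t)-\mathcal Q_t(b_t).$$
Then $\Delta_{T-1}=My$. From the state $b_{t-1}-s_{t-1}$, move to $b_t-s_t$ on the locked outcome and to $b_t$ on the free ones. Let $p$ range over the possible probabilities of the locked outcome. Using $\mathcal Q_t^{\rm R}\le\mathcal Q_t$, we obtain
$$\Delta_{t-1}\le\max_p\big[p(\Delta_t-s_t/2)+(1-p)\phi_t\big]-\max_p\,(1-p)\phi_t .$$

For $t>J+1$ this gives $\Delta_{t-1}\le\bar c[\Delta_t]_+$. Hence $\Delta_{J+1}\le\bar c^KMy\le1/2$.

For $t\le J+1$, both maxima are attained at $p=\underline c$ as long as $\Delta_t\le1/2$. Then $\Delta_{t-1}\le\underline c(\Delta_t-s_t/2)$, and the bound $1/2$ is preserved.

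Finally, $v^{\rm R}(M)-v^*\le\Delta_1-s_1/2$. Unrolling the recursion with $s_{j+1}=y\beta^{J+K-j}$ gives (4). ∎

### 3.2 The Exactness Threshold

**Theorem 1.**

*(a) Under Assumption 1, every $M\ge AS_T/r$ is exact. If the inequality is strict, every optimal policy of the regularized problem is feasible.*

*(b) For every ambiguity set $\mathcal P$, every $r\in(0,1)$ and every $T\ge2$, there is an instance with $d=1$, polyhedral costs and $\mathcal P_t=\mathcal P$ that satisfies Assumption 1 and for which no $M<S_{T-1}/2$ is exact.*

*Proof.* (a) Let $M'=AS_T/r$. We may assume $M'<\infty$, so that $\underline c>0$. Lemmas 2 and 3, with $\omega\le\|u\|/r$, give $v^*\le R(f(\pi)+M'\|u\|)$ for every policy. This proves exactness. Every node has positive probability under every admissible $P$. So for $M>M'$, a policy with a nonzero jump has regularized cost strictly above $v^*$.

(b) Take Example 1 with $K=0$ and $J=T-2$, and let $y=\min\{\beta,1/(2M)\}$. If $\underline c>0$ or $J=0$, the right side of (4) is $y\underline c^{\,J}(S_{T-1}/2-M)$. Otherwise it is $y\beta^J/2$, which is positive for every $M$. ∎

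For fixed $\mathcal P$ and $r$, the least factor that is exact for all instances is therefore as follows.

| Regime | Least exact factor |
|---|---|
| $\underline c>\beta$ | $\Theta(1)$ |
| $\underline c=\beta$ | $\Theta(T)$ |
| $0<\underline c<\beta$ | $\Theta((\beta/\underline c)^T)$ |
| $\underline c=0$, $T\ge3$ | $\infty$ |

**Remark 1.** Proposition 6 of the October 2020 version of [16], together with the remark that follows it, asserts exactness for polyhedral problems, including robust ones. This already fails with two stages.

Let $f_1=x$ on $[0,1]$, and let the ambiguity set be the whole simplex on two outcomes. One outcome costs $1$. The other costs $0$ and requires $z\ge1/2$. Then $v^*=3/2$, whereas $x=1/2-1/M$ shows that $v^{\rm R}(M)\le3/2-1/M$ for all $M\ge2$.

The proof in [16] discards outcomes of probability zero, but their penalty terms need not vanish. A later version of that paper omits the claim. The result of [16] on exactness for Lipschitz value functions is not affected.

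### 3.3 The Error over All Horizons

When $\underline c<\beta$, no factor is exact for all horizons. We now show that the error per stage still tends to zero uniformly in $T$, and we find the rate.

Put $\mu_0=v^{\rm R}(M)$ and $\mu_t=\min_{\mathcal X_t}\mathcal Q^{\rm R}_t$ for $t\ge1$, and let $x_t^\circ$ attain $\mu_t$. Call $E_t(x)=\mathcal Q_t^{\rm R}(x)-\mu_t$ the *excess* of $x$. A minimizer $(z,x')$ in (2) is a *greedy step* from $x$, and $\|z-x\|$ is its *length*.

**Lemma 4.** *We have $0\le\mu_t-\mu_{t+1}\le3/r$ for $0\le t<T$. Moreover, in any sequence of consecutive greedy steps starting from a state of excess at most $\Lambda$, the $j$-th step has length at most $(\Lambda+3j/r)/(M\bar c^{\,j})$.*

*Proof.* Costs are nonnegative, so $\mu_t\ge\mu_{t+1}$.

For $t\ge1$, consider the subtree of a node in stage $t$, with the root cost replaced by zero on $\mathcal X_t$. This problem inherits Assumption 1, and its regularized value is $\mu_t$. For $t=0$, use the original problem.

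Choose arbitrary decisions of finite cost up to stage $t+1$. In stage $t+2$, take greedy steps from $x^\circ_{t+1}$, and continue greedily thereafter. Apply Lemma 1 with $\theta=1$ up to stage $t+2$ and $\theta=(1+r)^{-j}$ in stage $t+2+j$.

The new policy has no jumps up to stage $t+2$. Later jumps do not grow, because there $|\theta_m-\theta_{a(m)}|=r\theta_m$. Stage $t+1$ costs at most $1$, and the later weights sum to at most $(1+r)/r$ along each path. Hence $\mu_t\le\mu_{t+1}+2+1/r\le\mu_{t+1}+3/r$.

Next, let $(z,x')$ be a greedy step from $x\in\mathcal X_t$ for outcome $n$. All the values $Q^{\rm R}_{n'}(x)$ are at least $\mu_{t+1}$, and some $p\in\mathcal P_t$ has $p_n\ge\bar c$. Therefore
$$\mathcal Q^{\rm R}_t(x)\ge\mu_{t+1}+\bar c\big(M\|z-x\|+E_{t+1}(x')\big).$$
It follows that $M\|z-x\|+E_{t+1}(x')\le(E_t(x)+3/r)/\bar c$. Iterating proves the second claim. ∎

The next proposition is the main step. A large jump must be preceded by a state of large excess. At such a state, it is cheaper to abandon the regularized policy and restart it from a minimizer of a later cost-to-go function. The saving then pays for repairs at earlier nodes.

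**Proposition 2.** *Let $\kappa=\min\{\beta,\bar c\}$. Let $K\ge1$ and $J\ge0$ be integers, and put $\Lambda=(K+1)(1+A/r)$. If*
$$rM\ge2\Lambda\,\bar c^{-1}\kappa^{-K}\tag{5}$$
*and*
$$AS_J(K+1)\beta^K\le1,\tag{6}$$
*then $v^*-v^{\rm R}(M)\le TA(K+2)\beta^{K+J}/r$.*

*Proof.* **Step 1: a policy with restarts.** We construct a policy $\pi$ from the root down, marking some nodes as *regular*. A regular node is an *alarm* if its state has excess greater than $\Lambda$.

- The root is regular and takes an optimal regularized decision. Its excess is at most $\mu_0-\mu_1\le3/r\le\Lambda$, so it is not an alarm.
- The children of a regular node that is not an alarm are regular. They take greedy steps from its state.
- Below an alarm in stage $t$, the descendants at depths $1,\dots,K$ are not regular. They take greedy steps from their parents' states. The descendants at depth $K+1$ are regular and take greedy steps from $x^\circ_{t+K}$.

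The descendants of an alarm at depths $1,\dots,K+1$ form its *window*. Let $\mathbf 1_{\rm al}$ and $\mathbf 1_{\rm w}$ be the indicator vectors of the alarms and of the union of the windows. For a regular node $m\ne1$, let $\nu_m$ be the length of its greedy step, and put $\nu_m=0$ at all other nodes. Outside the windows, $\nu_m=\|u_m\|$.

**Step 2: the saving.** Let
$$q=f(\pi)+M\nu+\mathbf 1_{\rm al}+(A/r)\mathbf 1_{\rm w}.$$
We claim that $R(q)\le v^{\rm R}(M)$. It suffices to show, by backward induction over the regular nodes $m$ of stage $t$, that
$$R_m(q)\le f_m(\pi)+M\nu_m+(A/r)(\mathbf 1_{\rm w})_m+\mathcal Q^{\rm R}_t(x_m).\tag{7}$$

Suppose $m$ is not an alarm. Its children $l$ are regular and lie outside the windows. The induction hypothesis gives $R_l(q)\le Q_l^{\rm R}(x_m)$, and (7) follows.

Suppose $m$ is an alarm. Each of its descendants at depths $1,\dots,K$ has $q$-cost at most $1+A/r$. Each descendant $l$ at depth $K+1$ has $R_l(q)\le A/r+Q^{\rm R}_l(x^\circ_{t+K})$. The unit charge at $m$ and the continuation from $m$ thus total at most
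$$1+K(1+A/r)+A/r+\mu_{t+K}\ \le\ \Lambda+\mu_t\ <\ \mathcal Q^{\rm R}_t(x_m).$$
If the horizon ends earlier, the same bound holds with $\mu_{t+K}$ replaced by $0$. This proves (7).

**Step 3: the jumps.** Since $3(K+1)/r\le\Lambda$, Lemma 4 and (5) show that the $j$-th greedy step from a state of excess at most $\Lambda$ has length at most
$$r\kappa^K\bar c^{\,1-j}\le r\beta^{K+1-j},\qquad 1\le j\le K+1 .$$
Every regular node other than the root takes the first step from such a state, so $\nu_m\le r\beta^K$. A node at depth $j\le K$ below an alarm takes step $j+1$, so $\omega\le\beta^{K-j}$ there. At depth $K+1$ we use $\omega\le1$.

Along any path, a window therefore contributes at most $(K+1)\beta^K$ to the sum of $\omega$, discounted to its alarm. Define
$$h=\nu/r+(K+1)\beta^K\mathbf 1_{\rm al},\qquad\text{so that}\quad \|h\|_\infty\le(K+2)\beta^K .$$
On a path that starts outside the windows, every window met has its alarm on the path. Hence $\mathcal G\omega\le\mathcal Gh$ outside the windows. Inside them we use $\mathcal G\omega\le1/r$. Altogether, $\mathcal G\omega\le\mathcal Gh+\mathbf 1_{\rm w}/r$.

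**Step 4: the repair.** Lemmas 2 and 3 give
$$v^*\le R\big(f(\pi)+(A/r)\mathbf 1_{\rm w}+AS_Jh\big)+TA(K+2)\beta^{K+J}/r .$$
By (6) and (5), $AS_J\le\beta^{-K}\le rM$. Using (6) once more, $AS_Jh\le M\nu+\mathbf 1_{\rm al}$. The first term on the right is thus at most $R(q)\le v^{\rm R}(M)$. ∎

For $\underline c<\beta$, define
$$\gamma_1=\frac{\log\beta}{\log\min\{\beta,\bar c\}},\qquad \gamma_2=\frac{\log\underline c}{\log(\underline c/\beta)},\qquad\gamma=\gamma_1\gamma_2,$$
with $\gamma_2=1$ if $\underline c=0$. Then $\gamma_1\le1\le\gamma_2$. For $\underline c>0$ we have $\beta=(\underline c/\beta)^{\gamma_2-1}$.

**Theorem 2.** *Fix $r\in(0,1)$ and an ambiguity set $\mathcal P$ with $\underline c<\beta$. Let $\mathcal E(M)$ be the supremum of $(v^*-v^{\rm R}(M))/T$ over all $T$, all $d$, and all instances with $\mathcal P_t=\mathcal P$ that satisfy Assumption 1. As $M\to\infty$,*
$$\mathcal E(M)=\Omega\big(M^{-\gamma}/\log M\big)\qquad\text{and}\qquad\mathcal E(M)=O\big(M^{-\gamma}(\log M)^{2\gamma_2}\big).$$
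*The constants depend only on $r$, $\underline c$ and $\bar c$. The lower bound holds already for $d=1$ and polyhedral costs. The upper bound also holds for stage-dependent ambiguity sets.*

*Proof.* **Upper bound.** For large $M$, let $K\ge1$ be the largest integer satisfying (5). Then $K=O(\log M)$ and $\kappa^K=O(M^{-1}\log M)$. Since $\beta=\kappa^{\gamma_1}$,
$$\zeta:=(K+2)\beta^K=O(M^{-\gamma_1}\log^2M).$$
Let $J$ be the largest integer satisfying (6). If $\underline c>0$, then $S_{J+1}=O((\beta/\underline c)^J)$. Maximality of $J$ then gives $(\underline c/\beta)^J=O(\zeta)$, and so $\beta^J=O(\zeta^{\gamma_2-1})$. For $\underline c=0$ this last estimate is trivial. Proposition 2 bounds the error per stage by $O(\zeta\beta^J)=O(\zeta^{\gamma_2})$.

**Lower bound.** We use Example 1 with large $M$.

- If $\bar c\ge\beta$, take $K=0$ and $y=1/(2M)$.
- If $\bar c<\beta$, take $y=\beta$ and the least $K$ with $\bar c^KM\le1/2$.

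In both cases $\bar c^KMy\le1/2$ and $\zeta':=y\beta^K=\Theta(M^{-\gamma_1})$. Let $J\ge1$ be the least integer with $(\underline c/\beta)^J\le\zeta'/2$. Then $\beta^J=\Omega((\zeta')^{\gamma_2-1})$. Keeping only the term $j=0$ in (4), we get
$$v^*-v^{\rm R}(M)\ge\tfrac12(\zeta'\beta^J-\underline c^{\,J})\ge\tfrac14\zeta'\beta^J=\Omega(M^{-\gamma}).$$
The horizon is $T=J+K+2=O(\log M)$. ∎

The lower bound is not a short-horizon effect. When copies of Example 1 are placed end to end, both $v^*$ and $v^{\rm R}(M)$ add up over the copies.

For $N\ge2$ outcomes per stage, Theorem 2 specializes as follows.

| Model | $\underline c$ | $\bar c$ | $\gamma$ |
|---|---|---|---|
| MSCO, uniform law, $N\beta>1$ | $1/N$ | $1/N$ | $\log(1/\beta)/\log(N\beta)$ |
| CVaR set $\{p: p_n\le s\ \forall n\}$, $\frac1{N-1}\le s\le1$ | $0$ | $s$ | $\log\beta/\log\min\{\beta,s\}$ |
| MRCO (whole simplex) | $0$ | $1$ | $1$ |

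Thus a factor of order $\alpha^{-1/\gamma}$, up to logarithms, is necessary and sufficient to guarantee an error of $\alpha$ per stage for all horizons. Robust problems admit no exact factor in general, yet moderate factors approximate them well. Stochastic problems always admit an exact factor, but for small $r$ their exponent $1/\gamma$ is about $(\log N)/r$. For $N=5$ and $r=0.01$ it is about $159$.

## 4 Algorithms and Complexity Analysis

By [16, Theorem 2], NDDP solves the regularized problem within $\alpha T$ using $O(T(1+4M/\alpha)^d)$ oracle calls. Theorems 1 and 2 make this a bound for the original problem that is linear in $T$ for fixed $r$, $\alpha$ and ambiguity set. The factor $M$, however, may be exponential in $1/r$. In this section, we show that such a cost is actually incurred, and then we remove it.

### 4.1 A Complexity Lower Bound for Regularized Algorithms

We use the following properties of Seq-DDP and NDDP with the oracle of [16, Algorithm 1].

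- The under-approximations $\underline{\mathcal Q}_t$ start at $0$. For $t<T$, the over-approximations $\overline{\mathcal Q}_t$ start at $+\infty$.
- A call in stage $t$ at a state $x$ solves the subproblems in (2) with $\underline{\mathcal Q}_t$ in place of $\mathcal Q_t^{\rm R}$. It forms a cut from their subgradients and passes one of their minimizing states to the next stage.
- The call also evaluates the same recursion with $\overline{\mathcal Q}_t$, giving a value $v$. The function $\overline{\mathcal Q}_{t-1}$ is the closed convex hull of cones $v+M\|\cdot-x\|$ obtained in this way.
- The lower bound is at most $v^{\rm R}(M)$. The upper bound is $f_1+\overline{\mathcal Q}_1$ at a first stage solution. The algorithms stop when the two differ by at most $\varepsilon$.

**Theorem 3.** *For every $T=6k+1$ with $k\ge21$, there is a linear MSCO with $d=3$ and two equally likely outcomes per stage that satisfies Assumption 1 with $r=1/(\sqrt{19}\,T)$ and has the following property. Run Seq-DDP or NDDP as above, with any common factor $M>0$ and any tolerance $\varepsilon\le T$. Then either the lower bound always stays below $v^*-T/12$, or termination requires at least $2^{k-1}$ oracle calls.*

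*Proof.* We use state spaces $[0,1]\times[-1,2]^2$ and margin $1/T$. Dividing the states by $\sqrt{19}$ gives the stated normalization and only rescales $M$.

The first coordinate follows Example 1 with $\beta=1-1/T$, $J=0$ and outcomes $\xi\in\{0,1\}$. The other two coordinates $w$ have no cost. They start at $0$ and obey $w=\Phi_{t,\xi}(z^w)$, where $z^w$ is the corresponding part of the incoming state. We set $\Phi_{t,\xi}\equiv0$ unless $5k<t<T$, in which case
$$\Phi_{t,\xi}(w)=\Big(\frac{w_1+\xi}{2},\ \frac{w_2+2\xi w_1+\xi}{4}\Big).$$
This map is $3/4$-Lipschitz and sends $(s,s^2)$ to $(s',s'^2)$ with $s'=(s+\xi)/2$. Without jumps, $w$ stays in $[0,1]^2$, and in stage $T-1$ it is uniformly distributed on
$$W=\{(s,s^2):s=j2^{-k},\ 0\le j<2^k\}.$$
Jumps of norm at most $1/T$ move $w$ by at most $3/T<1$. So the margin is as claimed.

**Case $M\le8^k$.** Hold zero reserve through stage $3k$, and afterwards until the first free outcome. From then on, hold $b_t$. Since $b_t\ge1/\mathrm e$, this saves at least $3k/(2\mathrm e)$ against the optimal policy. A jump is needed only in the last stage, with probability $8^{-k}$, and its norm is at most $1$. Hence
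$$v^*-v^{\rm R}(M)\ge 3k/(2\mathrm e)-1>T/12 .$$

**Case $M>8^k$.** We first show, by induction over the calls, that no cut depends on $w$ and that every visited $w$ is reachable without jumps. Suppose $\underline{\mathcal Q}_t$ does not depend on $w$. At a reachable $w$, the point $\Phi_{t,\xi}(w)$ is interior to $[-1,2]^2$. Moving $z^w$ away from $w$ only increases the penalty, so every minimizer has $z^w=w$. The optimal value is locally independent of $w$, so every subgradient has zero $w$-part. This completes the induction.

Suppose the algorithm terminates after fewer than $2^{k-1}$ calls. Let $H$ be the convex hull of the points of $W$ at which the stage $T$ oracle was called. If $H$ is empty, the upper bound is $+\infty$, so assume it is not. Define
$$G_{T-1}(w)=M\operatorname{dist}(w,H),\qquad G_{t-1}=\tfrac12\big(G_t\circ\Phi_{t,0}+G_t\circ\Phi_{t,1}\big).$$
These functions are convex and $M$-Lipschitz, as is each $G_t\circ\Phi_{t,\xi}$.

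We claim that $\overline{\mathcal Q}_t\ge G_t$ throughout the run. A value $v$ computed in stage $T$ satisfies $v\ge0=G_{T-1}(w)$. For $t<T$, if $\overline{\mathcal Q}_t\ge G_t$, then a value computed in stage $t$ satisfies
$$v\ge\tfrac12\sum_\xi\min_{z^w}\big\{G_t(\Phi_{t,\xi}(z^w))+M\|z^w-w\|\big\}=G_{t-1}(w).$$
In either case the new cone lies above $G_{t-1}$, and hence so does the closed convex hull. This proves the claim.

For $(s,s^2)\in W$, the affine function $w_2-2sw_1+s^2$ vanishes at that point, is at least $4^{-k}$ on the rest of $W$, and has gradient norm at most $\sqrt5$. Every unvisited point of $W$ is therefore at distance at least $4^{-k}/\sqrt5$ from $H$. At least half of the points are unvisited, so the upper bound is at least
$$G_1(0)\ge\frac{M4^{-k}}{2\sqrt5}>\frac{2^k}{5}>2T .$$
The lower bound is at most $v^*\le T$. This contradicts termination. ∎

### 4.2 A Penalty-Free Algorithm

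We now allow each incoming state to move within a small radius $\eta>0$ at no cost. The under-approximations $\underline{\mathcal Q}_t\le\mathcal Q_t$ are closed and convex and may take the value $+\infty$.

**Definition 1** (Ball subproblem oracle). *Given $t\ge2$ and $x\in\mathcal X_{t-1}$, the oracle computes, for each $n\in\mathcal N(t)$,*
$$\underline v_n=\min\{f_n(z,x')+\underline{\mathcal Q}_t(x'):\ \|z-x\|\le\eta\},\tag{8}$$
*together with a minimizer $(z_n,x_n)$ if the value is finite. It returns these, the value $\underline v=\rho_{t-1}((\underline v_n)_n)$, and a cut $\mathcal V\le\mathcal Q_{t-1}$ with $\mathcal V\ge\underline v$ on the open ball $B=\{z:\|z-x\|<\eta\}$. The cut is an affine function or the indicator function of a closed half-space.*

Such a cut exists whenever the problem is feasible. The function $\varphi_n(z)=\min_{x'}\{f_n(z,x')+\underline{\mathcal Q}_t(x')\}$ is proper, convex and at most $Q_n$. Its epigraph is disjoint from the open convex set $B\times(-\infty,\underline v_n)$, so a hyperplane separates the two.

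- If this hyperplane is vertical for some $n$, it gives a closed half-space that contains $\operatorname{dom}Q_n\supseteq\operatorname{dom}\mathcal Q_{t-1}$ and misses $B$. Take $\mathcal V$ to be its indicator function.
- Otherwise we obtain affine functions $V_n\le Q_n$ with $V_n\ge\underline v_n$ on $B$. Take $\mathcal V=\sum_np_nV_n$, where $p$ attains $\underline v$.

As in [16], a call involves one convex subproblem per outcome. In dual terms, regularization confines the multiplier of the state equation to $\|\lambda\|\le M$, whereas (8) leaves it free and charges $\eta\|\lambda\|$.

The algorithm keeps a finite set $\mathcal Z_t$ of *closed* states for each $t<T$. A state $x\in\mathcal X_t$ is *covered* if $t=T$ or if $\|x-\bar x\|<\eta$ for some $\bar x\in\mathcal Z_t$.

**Algorithm 1** (Penalty-free nonsequential DDP). Initialize all $\underline{\mathcal Q}_t\leftarrow0$, all $\mathcal Z_t\leftarrow\varnothing$, and $t\leftarrow1$. Repeat the following steps, each of which counts as one oracle call.

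1. If $t=1$, minimize $f_1(x_0,\cdot)+\underline{\mathcal Q}_1$, obtaining a minimizer $x_1$ and the value $\mathrm{LB}$. If $x_1$ is covered, stop. Otherwise set $t\leftarrow2$.
2. If $t>1$, call the ball subproblem oracle at $x_{t-1}$.
   - If $\underline v<\infty$ and some returned state $x_n$ is not covered, set $x_t\leftarrow x_n$ and $t\leftarrow t+1$.
   - Otherwise add $x_{t-1}$ to $\mathcal Z_{t-1}$ and store the oracle output with it. Set $\underline{\mathcal Q}_{t-1}\leftarrow\max\{\underline{\mathcal Q}_{t-1},\mathcal V\}$ and $t\leftarrow t-1$.

No over-approximations or stagewise approximation gaps are needed.

### 4.3 Complexity Upper Bounds

**Proposition 3.** *Suppose only that the problem is feasible, the costs are nonnegative, and the state spaces have diameter at most $1$. Then Algorithm 1 stops after at most $1+2(T-1)(1+2/\eta)^d$ calls. The stored decisions define a policy $\pi$ with first state $x_1$ and jumps of norm at most $2\eta$, such that $R(f(\pi))\le\mathrm{LB}\le v^*$.*

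*Proof.* The algorithm moves from stage $t$ to stage $t+1$ only with an uncovered state $x_t$. The set $\mathcal Z_t$ does not change until the algorithm returns to stage $t$, at which point $x_t$ is added. So the points of $\mathcal Z_t$ are at least $\eta$ apart. They lie in a ball of radius $1$, and comparing volumes gives $|\mathcal Z_t|\le(1+2/\eta)^d$.

Each backward move closes a state. Forward moves exceed backward moves by at most $T-1$, so the algorithm stops. At termination the two counts are equal, which gives the bound on the calls. Validity of the cuts gives $\mathrm{LB}\le v^*$.

We prove the following claim by backward induction on $t$. *If $x\in\mathcal X_t$ is covered at a moment when $\underline{\mathcal Q}_t(x)=v<\infty$, then the stored decisions give a continuation from $x$ with jumps of norm at most $2\eta$ and nested cost at most $v$.*

The case $t=T$ is trivial. For $t<T$, choose a state $\bar x$ that is closed at that moment and satisfies $\|x-\bar x\|<\eta$. The cut stored with $\bar x$ shows that its stored value satisfies $\underline v\le v<\infty$. Hence the states $x_n$ stored with $\bar x$ were all covered when $\bar x$ was closed. At that time $\underline v_n=f_n(z_n,x_n)+\underline{\mathcal Q}_{t+1}(x_n)$.

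Use the decisions $(z_n,x_n)$, which satisfy $\|z_n-x\|\le2\eta$, and continue from each $x_n$ by the induction hypothesis. The nested cost is at most $\rho_t((\underline v_n)_n)=\underline v\le v$. This proves the claim. Applying it to the final $x_1$ completes the proof. ∎

**Theorem 4.** *Under Assumption 1, let $\alpha\in(0,1]$ and $\eta=\alpha r/2$. Then Algorithm 1 stops after at most*
$$1+2(T-1)\Big(1+\frac{4}{\alpha r}\Big)^d$$
*oracle calls, with $\mathrm{LB}\le v^*\le\mathrm{LB}+\alpha T$. Moreover, $x_1$ is within distance $\alpha$ of the first state of a feasible policy whose cost is at most $v^*+\alpha T$.*

*Proof.* Apply Lemma 1, with $\theta_m=\alpha$ at every node, to the policy of Proposition 3. Its jumps have norm at most $2\eta=\alpha r$, so the resulting policy is feasible. Its cost is at most $\mathrm{LB}+\alpha T$. ∎

This is the form of the NDDP bound in [16, Corollary 1], with the regularization factor replaced by a constant multiple of $1/r$. On the instances of Theorem 3, it gives accuracy $T/24$ in $O(T^4)$ calls.

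Theorem 4 does not assert that $x_1$ itself can be extended to a feasible policy. For that, we use a margin against displacements that are revealed one stage at a time.

Let $\mathsf D(s)$ be the DR-MCO whose outcomes in each stage $t\ge2$ are the pairs $(n,e)$, where $e$ is one of the $2d$ signed coordinate vectors. The cost of $(n,e)$ is $f_n(z+se,x)$. Its ambiguity sets consist of all joint laws whose $n$-marginal belongs to the original ambiguity set.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\mathsf D(r)$ is feasible. For $\alpha\in(0,1]$, apply Algorithm 1 to $\mathsf D(\alpha r)$ with $\eta=\alpha r/(2\sqrt d)$. After at most $1+2(T-1)(1+4\sqrt d/(\alpha r))^d$ calls, its stored decisions determine a feasible policy for the original problem, with first state $x_1$ and cost at most $v^*+\alpha T$.*

*Proof.* Mix an optimal policy of the original problem, with weight $1-\alpha$, and a feasible policy of $\mathsf D(r)$, with weight $\alpha$. The result is feasible for $\mathsf D(\alpha r)$ and costs at most $v^*+\alpha T$. Proposition 3 thus gives a policy for $\mathsf D(\alpha r)$ with the same cost bound and jumps of norm at most $\alpha r/\sqrt d$.

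Consider a node of this policy with state $x$, and an outcome $n$. Let $(z_e,x_e)$ be the decision for $(n,e)$. For every unit vector $\lambda$, some $e$ has $\langle\lambda,e\rangle\ge1/\sqrt d$, and for this $e$ we have $\langle\lambda,z_e+\alpha re-x\rangle\ge0$. Hence $x$ is a convex combination of the points $z_e+\alpha re$. After observing $n$, draw $e$ with the weights of this combination.

At each node of the original tree, take the expectation of the state over these draws. By the choice of weights, the expected argument $z_e+\alpha re$ of $f_n$ equals the expected state at the parent. By Jensen's inequality, the expected states form a feasible policy whose node costs are at most the expected node costs.

Any admissible $P$ for the original problem, combined with the draws, is admissible for $\mathsf D(\alpha r)$. The cost bound follows from (3). ∎

## 5 Concluding Remarks

For finitely supported problems with bounded costs and a feasibility margin, the factor needed for regularization is set by a competition between two discount rates. The margin discounts the cost of preventing a future violation, while the ambiguity set discounts its penalty. Exactness depends on the lower probabilities alone, and the approximation error depends on the upper probabilities as well. For small margins the required factor can be exponentially large, and the regularized algorithms can be exponentially slow. Relaxing the state equations within a small ball avoids this, with an oracle complexity that does not depend on the probabilities.

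Our bounds leave the logarithmic factors in Theorem 2 undetermined, and we do not claim that the exponent $d$ in Theorem 4 is optimal. All the results are worst-case statements. The practical performance of the penalty-free algorithm remains to be tested.
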